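# Nearly Optimal Linear Convergence for Strongly Monotone Games with a Scalar Aggregate in a Malicious Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed Nash equilibrium seeking in strongly monotone games with compact convex strategy sets and a scalar aggregate. The legitimate players form a fixed strongly connected digraph and recognize malicious neighbors through stochastic trust observations. The gradients are Lipschitz in the aggregate, but only continuous in the players' own strategies. In this setting, Guo, Wang, Liu and Liu obtain either a nonzero error bound or exact convergence without a linear rate. Under the same assumptions, we prove exact linear convergence, in mean square and almost surely. In each round a player evaluates at most one gradient and broadcasts at most two real numbers. Given bounds on the game constants, the mean-square time constant is $O(p\Lambda+D+E^{-2})$. Here $p$ is the dimension of one strategy, $D$ the diameter and $E$ the trust margin, while $\Lambda$ is logarithmic in $p$, the number of players and the coupling strength. In the worst case, every deterministic algorithm has time constant $\Omega(p+D/\ln(2D)+E^{-2})$. Local arithmetic, including centroid computation, is exact and is not counted.

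## I. INTRODUCTION

In an aggregative game, each cost depends on the player's own strategy and on a sum of contributions from all players. When this sum cannot be observed, the Nash equilibrium (NE) has to be found through communication with neighbors [2]. Linearly convergent algorithms are available for balanced networks [3], [4], provided that the pseudo-gradient is Lipschitz and all players are honest.

To deal with dishonest agents, [5] uses stochastic trust observations in consensus, and [6] carries them over to optimization. Geometric convergence in expectation on digraphs is proved in [7], for costs with Lipschitz gradients. The closest work is that of Guo, Wang, Liu and Liu [1], who treat aggregative games and assume no Lipschitz condition on a gradient in the player's own strategy. Their main theorem [1, Theorem 3] bounds the limiting mean-square error by a positive constant for a fixed step-size, and gives convergence to zero for a diminishing one. In the latter case their rate, even without attackers, is $O(k^{-(2r-1)})$ with $1/2<r<1$.

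Without Lipschitz gradients, the usual dimension-free rates are sublinear; see [8] for networks. Cutting planes give linear rates [9], but on the profile of $N$ players they take order $Np$ gradient evaluations per player for each digit of accuracy. For decomposable minimization, [10] makes the total number of evaluations nearly linear in the total dimension. That method is centralized and sequential, and it needs a common objective, which a game may lack.

This paper shows that a game with a scalar aggregate can be solved at nearly the rate of a single player's problem, plus the delays forced by the network and by trust. The contributions are as follows.

1. A fast algorithm converges linearly to the exact NE under the game and network assumptions of [1] (Theorem 1). For a given diameter, the number of players and the coupling strength enter its time constant only through a logarithm. Its start-up time is polynomial in the number of players.
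2. A resilient version converges linearly in mean square and almost surely under the assumptions of [1, Theorem 3] (Theorem 2). It uses bounds on the game constants. Without these bounds, convergence remains linear at a slower rate (Corollary 1).
3. A lower bound for deterministic algorithms shows that the worst-case time constant is optimal up to one logarithmic factor (Theorem 3). For large diameters it is optimal up to an absolute constant.

Several tools are classical. Fixing the aggregate and letting each player reply to it is the replacement-function method [11]. Testing many points while messages travel comes from search with delays or in rounds [12], [13]. Shallow cuts are described in [14], and paired inner and outer approximations are used in [10]. The two new ingredients are a warm start whose cost is bounded at every accuracy level, and a test that locates the equilibrium aggregate even when replies are not unique.

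**Notation.** $\|\cdot\|$ is the Euclidean norm, and $[a,b]$ is the segment between $a$ and $b$ in either order. A convex body is a compact convex set with nonempty interior. Its width along $g$ is $w_K(g)=\max_{x,x'\in K}\langle g,x-x'\rangle$. Constants in $O(\cdot)$ are absolute.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Aggregative games with malicious players

There are $N'$ players, labeled $1,\dots,N'$. An unknown set $\mathcal L$ of $N$ players is legitimate, and the others may send arbitrary messages. Player $i\in\mathcal L$ chooses $x_i\in\Omega_i\subset\mathbb R^p$ to minimize $f_i(x_i,\sigma(x))$, where $\sigma(x)=\sum_{j\in\mathcal L}\phi_j(x_j)\in\mathbb R$. Put $\Omega=\prod_{i\in\mathcal L}\Omega_i$ and
$$G_i(x_i,\sigma)=\nabla_{x_i}f_i(x_i,\sigma)+\partial_\sigma f_i(x_i,\sigma)\nabla\phi_i(x_i),\qquad G(x)=\big(G_i(x_i,\sigma(x))\big)_{i\in\mathcal L}.$$
All the following assumptions are made in [1].

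**Assumption 1.** Each $\Omega_i$ is nonempty, compact and convex, and $f_i,\phi_i$ are continuously differentiable.

**Assumption 2.** For some $\mu>0$, $\langle G(x)-G(x'),x-x'\rangle\ge\mu\|x-x'\|^2$ on $\Omega$.

**Assumption 3.** For every $x_i\in\Omega_i$, the map $G_i(x_i,\cdot)$ is $L_2$-Lipschitz. Each $\phi_i$ is $L_3$-Lipschitz on $\Omega_i$.

**Assumption 4.** The digraph induced by $\mathcal L$ is fixed and strongly connected.

Let $D$ be its diameter, with $D=1$ if $N=1$. By compactness, there is $R>0$ with $\operatorname{diam}\Omega_i\le R$ and $\|G_i(x_i,\sigma(x))\|\le\mu R$ on $\Omega$.

A point $r\in X$ *solves* a map $F$ on a compact convex set $X$ if $\langle F(r),x-r\rangle\ge0$ for all $x\in X$. A continuous strongly monotone map has exactly one solution [15]. The NE $x^*$ is the solution of $G$ on $\Omega$.

### B. Trustworthiness values

In round $k$, a legitimate player $i$ observes $\tau_{ij,k}\in[0,1]$ for each in-neighbor $j$.

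**Assumption 5.** The observations are independent, and $\mathbb E\tau_{ij,k}=\frac12+E_{ij}$. Here $E_{ij}>0$ if $j$ is legitimate and $E_{ij}<0$ otherwise.

Let $E>0$ be a lower bound on all $|E_{ij}|$. The players need not know it.

In one round, a player may evaluate $G_i$ once and then broadcast to its out-neighbors. It knows $N'$, $p$, $\Omega_i$, $\phi_i$, its own label and those of its in-neighbors. Local computation with real numbers is exact and free. Except in Corollary 1, common values of $\mu,L_2,L_3,R$ are known. The profile after round $k$ is $x_k$.

**Problem 1.** Under Assumptions 1–5, find an algorithm for which $\mathbb E\|x_k-x^*\|^2$ decays geometrically against every attack, and bound the best possible rate.

## III. FAST NE SEEKING ALGORITHM

In this section, legitimate players listen to exactly their legitimate in-neighbors. Define
$$\kappa=\max\{1,L_2L_3/\mu\},\qquad Q=100pN^2\kappa,\qquad\Lambda=\ln Q.$$
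After dividing costs by $\mu$ and contributions by $L_3$, we may take $\mu=L_3=1$ and $L_2=\kappa$. If $F$ is 1-strongly monotone, $r$ solves $F$, and $r'$ solves $F'$, then adding the two variational inequalities gives
$$\|r-r'\|\le\|F(r')-F'(r')\|.\tag{1}$$

*Best responses.* Let $Y_i=\phi_i(\Omega_i)=[\underline y_i,\overline y_i]$, $S_i=\sum_{j\ne i}Y_j$ and $s_i(y)=\sum_{j\ne i}y_j$. For $s\in S_i$, put
$$J_i(x,s)=f_i(x,\phi_i(x)+s),\qquad F_i(x,s)=\nabla_xJ_i(x,s)=G_i(x,\phi_i(x)+s).$$
By Assumption 2, $J_i(\cdot,s)$ is 1-strongly convex on $\Omega_i$. By (1), its minimizer $b_i(s)$ is $\kappa$-Lipschitz in $s$. Write $y_i^*=\phi_i(x_i^*)$ and $\sigma^*=\sum_iy_i^*$, so that $x_i^*=b_i(s_i(y^*))$.

*Communication.* Initially, each label is given $N'$ rounds in which its in-neighbor list, coded as an integer, is flooded. Every player then knows the legitimate digraph, and all fix the same shortest-path trees into and out of a root.

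Any $m$ network sums now take at most $m+2D$ rounds, with two numbers per message. A player at distance $d$ to the root sends its $a$-th partial sum in round $a+D-d$. A player at distance $d'$ from the root relays the $a$-th total in round $a+D+d'$. The same schedule computes minima and publishes individual numbers.

*Phases.* A phase starts with a radius $\delta$ and a center $c\in\prod_iY_i$ such that $\|c-y^*\|_\infty\le\delta$. Define
$$I_i=Y_i\cap[c_i-\delta,c_i+\delta],\quad I=\prod_iI_i,\quad\varepsilon=\delta/Q^5,\quad\omega=3\kappa N\delta,$$
$$V_i=\Big\{x\in\Omega_i:\ J_i(x,s_i(c))\le\min_{\Omega_i}J_i(\cdot,s_i(c))+\omega^2\Big\}.$$
Let $\pi_i$ be the projection onto $I_i$, and let $H_i(s)=\pi_i(\phi_i(b_i(s)))$. This function is $\kappa$-Lipschitz. The phase is *interior* if at least three players have $c_i-\underline y_i\ge2N\delta$ and at least three have $\overline y_i-c_i\ge2N\delta$.

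> **Algorithm 1** (fast NE seeking).
> Learn the digraph. Choose $x_i\in\Omega_i$ and set $c_i=\phi_i(x_i)$, $\delta=R$. Repeat the following phase.
>
> 1. Each player encloses $V_i$ in a parallelepiped $\Pi_i$ (Lemma 4).
> 2. Find $c'\in I$ with $\|c'-y^*\|_\infty\le\delta/Q$. In an interior phase, search for $\sigma^*$ with the level test (Lemma 7). Otherwise run the pair search (Lemma 8), followed by the joint search (Lemma 9) if the result is rejected.
> 3. Replace $x_i$ by a point of $\Omega_i$ within $\varepsilon$ of $b_i(s_i(c'))$. Set $c\leftarrow c'$ and $\delta\leftarrow\delta/Q$.

**Theorem 1.** *Suppose that Assumptions 1–4 hold. There are absolute constants $C_1,C_2$ such that, with*
$$T=C_1\frac{p\Lambda+D}{\ln\big(2+D/(p\Lambda)\big)},\qquad k_0=C_2(N'p\Lambda)^2,$$
*Algorithm 1 satisfies $\|x_{i,k}-x_i^*\|\le Re^{-(k-k_0)/T}$ for all $i\in\mathcal L$ and $k\ge0$.*

The proof rests on four lemmas about local computation and five about the search for $c'$.

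### A. Local computation

Let $X,K\subset\mathbb R^n$ be convex bodies, $F:X\to\mathbb R^n$, $\eta>0$ and $\nu=8n^2$. We use two classical facts about the centroid $\bar z$ of $K$. Every halfspace containing $\bar z$ contains at least a fraction $1/e$ of the volume of $K$ [16]. Also, $K-K\subset(n+1)(K-\bar z)$ [17].

A *step with slack $\eta$* takes a point $z\in\bar z+(K-K)/\nu\subset K$ and acts as follows.

- If $z\notin X$, intersect $K$ with a halfspace that contains $X$ and has $z$ on its boundary.
- If $z\in X$ and $w_K(F(z))>\nu\eta$, intersect $K$ with $\{x:\langle F(z),x-z\rangle\le\eta\}$.
- Otherwise keep $K$ and call $z$ *flat*.

**Lemma 1.** *A step at a point that is not flat multiplies $\operatorname{vol}K$ by at most $5/6$.*

*Proof.* Let $g$ be the outer normal of the cut, $w=w_K(g)$ and $t=2w/\nu$. The step removes all $x$ with $\langle g,x-\bar z\rangle>t$. Some $a\in K$ has $h:=\langle g,a-\bar z\rangle\ge w/(n+1)$. Shrinking $K\cap\{\langle g,x-\bar z\rangle\ge0\}$ toward $a$ by the factor $1-t/h$ maps it into $K\cap\{\langle g,x-\bar z\rangle\ge t\}$. The removed fraction is therefore at least
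$$e^{-1}\Big(1-\frac{n+1}{4n^2}\Big)^n\ge\frac1{2e}>\frac16.\qquad\square$$

**Lemma 2.** *Let $F$ be continuous and 1-strongly monotone on $X$, with solution $r$. Let $V\subset K\cap X$ be a convex body containing $r$, with $\operatorname{vol}K\le B^n\operatorname{vol}V$. Suppose that $\langle F(z),x-z\rangle\le W$ for all $x\in V$ and $z\in X$, and let $0<\zeta\le\sqrt W$. Steps at the centroid with slack $\zeta^2/\nu$ reach a flat point within $1+6n\ln(B\nu W/\zeta^2)$ steps. This point is within $\zeta$ of $r$.*

*Proof.* For $z\in X$ we have $\langle F(z),r-z\rangle\le-\|z-r\|^2$. Hence, with $\theta=\zeta^2/(\nu W)$, no point of $r+\theta(V-r)$ is ever removed. Lemma 1 and $\ln(6/5)>1/6$ bound the number of cuts. At a flat point,
$$\|z-r\|^2\le\langle F(z),z-r\rangle\le w_K(F(z))\le\zeta^2.\qquad\square$$

The players advance together, so the local cost must be small in every phase. A bound on its average would allow a different player to delay each phase. The next lemma prevents this by restoring a good volume ratio each time.

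**Lemma 3.** *Let $J$ be convex and continuously differentiable on $X$, with minimizer $b$. Suppose that $V=\{x\in X:J(x)\le J(b)+\eta\}\subset K$ and $\operatorname{vol}K\le B^n\operatorname{vol}V$. With at most $n+1+6n\ln B$ evaluations of $\nabla J$, one can find a parallelepiped $\Pi\supset V$ with $\operatorname{vol}\Pi\le(n\nu^2)^n\operatorname{vol}V$.*

*Proof.* Take steps with $F=\nabla J$ and slack $\eta$ until $n+1$ flat points $z_0,\dots,z_n$ have been found. Use centroids until $z_0$ is found. Given $z_0,\dots,z_{m-1}$, fix a unit vector $a_m$ orthogonal to all $z_l-z_0$ with $l<m$. Until $z_m$ is found, choose $z\in\bar z+(K-K)/\nu$ to maximize $|\langle a_m,z-z_0\rangle|$. This maximum is at least $w_K(a_m)/\nu$.

For $x\in V$, convexity gives $\langle\nabla J(z),x-z\rangle\le J(x)-J(z)\le\eta$. Thus no point of $V$ is removed, and Lemma 1 gives the step count. A flat point satisfies $J(z)-J(b)\le\langle\nabla J(z),z-b\rangle\le\nu\eta$, so it lies in $b+\nu(V-b)$. The simplex spanned by the flat points lies there too. The matrix $Z$ with columns $z_m-z_0$ therefore satisfies
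$$|\det Z|\le n!\,\nu^n\operatorname{vol}V.$$

Let $K'$ be the final body. Let $\Pi$ be the intersection of the narrowest slabs containing $K'$ with normals $a_1,\dots,a_n$, and let $A$ be the matrix with these rows. The product $AZ$ is triangular. Its $m$-th diagonal entry has modulus at least $w_{K'}(a_m)/\nu>0$, since widths only decrease. Hence
$$\operatorname{vol}\Pi=\frac{\prod_mw_{K'}(a_m)}{|\det A|}\le\nu^n|\det Z|\le(n\nu^2)^n\operatorname{vol}V.\qquad\square$$

Player $i$ applies these lemmas in the affine hull of $\Omega_i$, of dimension $n_i\le p$. If $n_i=0$, there is nothing to compute.

**Lemma 4.** *In every phase, each of the following tasks costs player $i$ at most $O(p\Lambda)$ evaluations.*

1. *Find a parallelepiped $\Pi_i\supset V_i$ with $\operatorname{vol}\Pi_i\le Q^{5n_i}\operatorname{vol}V_i$.*
2. *Given a continuous 1-strongly monotone $F$ with $\|F-F_i(\cdot,s_i(c))\|\le\omega$ on $\Omega_i$, find a point of $\Omega_i$ within $\varepsilon$ of its solution. That solution belongs to $V_i$.*

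*Proof.* Write $J=J_i(\cdot,s_i(c))$, $b=b_i(s_i(c))$ and $V=V_i$.

**1)** In the first phase, $J$ varies by at most $R^2\le\omega^2$. Thus $V=\Omega_i$, and Lemma 3 applies with $K=\Omega_i$. Its output ratio satisfies $n_i\nu^2\le64p^5\le Q^5$.

Let $J',b',V'$ belong to the next phase, and put $u=\|b-b'\|$. Since $c'\in I$, the difference $J-J'$ is $\omega$-Lipschitz. Strong convexity gives
$$J(x)-J(b)\le\frac{\omega^2}{Q^2}-\frac{u^2}2+\omega\Big(\frac{\sqrt2\,\omega}Q+u\Big)\le\omega^2\qquad(x\in V'),$$
$$J'(x)-J'(b')\le\omega^2-\frac{u^2}2+\omega\big(\sqrt2\,\omega+u\big)\le3\omega^2\qquad(x\in V).$$
Consequently,
$$b'+(V-b')/(3Q^2)\subset V'\subset V\subset\Pi_i.$$
Lemma 3 therefore applies in the next phase with $K=\Pi_i$ and $B=3Q^7$.

**2)** The solution $r$ satisfies
$$J(r)-J(b)\le\langle\nabla J(r),r-b\rangle-\tfrac12\|r-b\|^2\le\omega\|r-b\|-\tfrac12\|r-b\|^2\le\omega^2,$$
so $r\in V$. For $x\in V$ and $z\in\Omega_i$,
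$$\langle F(z),x-z\rangle\le J(x)-J(z)-\tfrac12\|x-z\|^2+\omega\|x-z\|\le2\omega^2.$$
Apply Lemma 2 to a copy of $\Pi_i$, with $W=2\omega^2$ and $\zeta=\varepsilon$. $\square$

In particular, let $s\in S_i$ and $|s-s_i(c)|\le3N\delta$. In $O(p\Lambda)$ rounds, player $i$ can approximate $b_i(s)$ within $\varepsilon$, and so compute $\hat H_i(s)\in I_i$ with $|\hat H_i(s)-H_i(s)|\le\varepsilon$. Every argument of $\hat H_i$ below is of this kind.

### B. Searching for the next center

**Lemma 5.** *Let $y\in I$ and $\zeta\ge0$. If every $y_i$ is within $\zeta$ of the segment $[y_i^*,H_i(s_i(y))]$, then $\|y-y^*\|_\infty\le2\kappa N^2\zeta$.*

*Proof.* Write $b_i=b_i(s_i(y))$. Since $y_i^*\in I_i$, the segment lies in $[\phi_i(x_i^*),\phi_i(b_i)]$. The intermediate value theorem gives $x_i\in[x_i^*,b_i]$ with $|\phi_i(x_i)-y_i|\le\zeta$.

The function $J_i(\cdot,s_i(y))$ is nonincreasing from $x_i^*$ to $b_i$, so $\langle F_i(x_i,s_i(y)),x_i-x_i^*\rangle\le0$. Moreover, $\|G_i(x_i,\sigma(x))-F_i(x_i,s_i(y))\|\le\kappa N\zeta$. It follows that
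$$\|x-x^*\|^2\le\langle G(x),x-x^*\rangle\le\kappa N^{3/2}\zeta\,\|x-x^*\|.$$
Finally, $|y_i-y_i^*|\le\zeta+\|x-x^*\|$. $\square$

Define the residual $\rho(y)=\max_i|H_i(s_i(y))-y_i|$, and call $y\in I$ *accurate* if $\rho(y)\le2Q^3\varepsilon$. By Lemma 5, an accurate profile satisfies $\|y-y^*\|_\infty\le\delta/Q$, so it can serve as $c'$.

Consider an interior phase and a *level* $\sigma$ with $|\sigma-\sum_ic_i|\le N\delta$. The value $\sigma^*$ is such a level. For $i\ne j$,
$$\sigma-y_i-y_j\in\sum_{l\ne i,j}Y_l\qquad\text{for all }y_i\in I_i,\ y_j\in I_j.\tag{2}$$
Indeed, the left side is within $2N\delta$ of $\sum_{l\ne i,j}c_l$, and in each direction some third player has that much room. In particular, $\sigma-I_i\subset S_i$. Define
$$A_i(x)=F_i\big(x,\sigma-\pi_i(\phi_i(x))\big).$$
This map is continuous and lies within $\omega$ of $F_i(\cdot,s_i(c))$. It equals $G_i(x,\sigma)$ whenever $\phi_i(x)\in I_i$. Call player $i$ *regular* at level $\sigma$ if $A_i$ is 1-strongly monotone. Assumption 2 does not make every player regular, but it allows only one exception.

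**Lemma 6.** *At each level of an interior phase, at most one player is not regular.*

*Proof.* Suppose that $i$ is not regular. Then there is a segment $x+tv$, $0\le t\le1$, in $\Omega_i$ for which
$$q(t)=\langle A_i(x+tv),v\rangle-t\|v\|^2$$
satisfies $q(1)<q(0)$. Put $g(t)=\pi_i(\phi_i(x+tv))$. If $t\le t'$ and $g(t)=g(t')$, strong monotonicity of $F_i(\cdot,\sigma-g(t))$ gives $q(t)\le q(t')$. Thus $g(0)\ne g(1)$. Reversing the segment if necessary, assume $g(0)<g(1)$.

Let $t_0$ be the last time at which $g=g(0)$, and let $t_\infty$ be the first later time at which $g=g(1)$. Then $q(t_\infty)\le q(1)<q(0)\le q(t_0)$. Between these times $g$ lies in the interior of $I_i$, so $g(t)=\phi_i(x+tv)$ on $[t_0,t_\infty]$.

For $h>0$, let $t_m$ be the first time from $t_0$ onward at which $g=g(0)+mh$, for $0\le mh\le g(1)-g(0)$. As $h\to0$, the last of these times tends to $t_\infty$. Hence, for every sufficiently small $h$, some $m$ has $q(t_{m+1})<q(t_m)$. The corresponding points $a_i,a_i'$ have contributions in $I_i$ and satisfy
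$$\phi_i(a_i')-\phi_i(a_i)=h,\qquad\langle G_i(a_i',\sigma)-G_i(a_i,\sigma),a_i'-a_i\rangle<\|a_i'-a_i\|^2.$$

If a second player $j$ is not regular, choose such points for $j$ with the same $h$. By (2), one choice of the remaining strategies completes both $(a_i,a_j')$ and $(a_i',a_j)$ to profiles with aggregate $\sigma$. Adding the two strict inequalities contradicts Assumption 2. $\square$

The following **level test** does not need to know which player is exceptional.

1. Each player runs the method of Lemma 4-2) on $A_i$ and obtains $z_i\in\Omega_i$. If its step budget runs out, it takes any $z_i\in\Omega_i$. Put $\hat y_i=\pi_i(\phi_i(z_i))$. The player *passes* if $|\hat H_i(\sigma-\hat y_i)-\hat y_i|\le3\kappa\varepsilon$.
2. Player $i$ is *admissible* if all other players pass. In that case it computes $d_i=s_i(\hat y)+\hat H_i(s_i(\hat y))-\sigma$.
3. If some admissible $i$ has $|d_i|\le Q\varepsilon$, take the smallest such $i$. Return the profile $\hat y$ with entry $i$ replaced by $\hat H_i(s_i(\hat y))$.
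4. Otherwise, if all admissible $d_i$ have the same sign, return that sign. If they do not, return the sign of $\sigma-\sum_j\hat y_j$.

**Lemma 7.** *The level test returns either an accurate profile or the sign of $\sigma^*-\sigma$. It returns a profile whenever $|\sigma-\sigma^*|\le\varepsilon/Q^3$.*

*Proof.* Let $i_0$ be the player that is not regular, or any player if all are regular.

**1) Regular players.** For $j\ne i_0$, let $r_j$ solve $A_j$ and put $y_j^\sigma=\pi_j(\phi_j(r_j))$. Then $r_j=b_j(\sigma-y_j^\sigma)$, so $y_j^\sigma$ is a zero of
$$e_j(t)=H_j(\sigma-t)-t.$$
For $t\in I_j$, inequality (1) gives $\|b_j(\sigma-t)-r_j\|\le\kappa|e_j(t)|$. Therefore
$$|t-y_j^\sigma|\le2\kappa|e_j(t)|\qquad(t\in I_j).\tag{3}$$
The zero is thus unique. Since $e_j$ is continuous and $H_j$ takes values in $I_j$, the number $e_j(t)$ has the sign of $y_j^\sigma-t$ wherever it is defined.

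By Lemma 4, $|\hat y_j-y_j^\sigma|\le\varepsilon$. Hence each $j\ne i_0$ passes, and $i_0$ is admissible. Put
$$s=\sum_{j\ne i_0}y_j^\sigma,\qquad\Delta=s+H_{i_0}(s)-\sigma.$$
Then $|d_{i_0}-\Delta|\le3\kappa N\varepsilon$.

**2) Returned profiles.** A profile returned by $i$ has sum $\sigma+d_i$. Its residual is at most $\varepsilon$ in coordinate $i$, and at most $\kappa Q\varepsilon+4\kappa\varepsilon$ in the others. It is therefore accurate.

Taking $t=y_j^*$ in (3) gives $|y_j^\sigma-y_j^*|\le2\kappa^2|\sigma-\sigma^*|$. Hence $|\Delta|\le5\kappa^3N|\sigma-\sigma^*|$. If $|\sigma-\sigma^*|\le\varepsilon/Q^3$, then $|d_{i_0}|\le Q\varepsilon$ and a profile is returned.

**3) The sign of $\Delta$.** Suppose that $\sigma^*<\sigma$. By Brouwer's theorem, there is $z\in I$ with $z_{i_0}=y_{i_0}^*$ and
$$z_j=H_j\Big(\max\Big\{\sigma,\sum_lz_l\Big\}-z_j\Big)\qquad(j\ne i_0).$$
If $\sum_lz_l\ge\sigma$, Lemma 5 with $\zeta=0$ gives $z=y^*$, contrary to $\sigma^*<\sigma$. Thus $\sum_lz_l<\sigma$, and (3) gives $z_j=y_j^\sigma$. This shows that $y_{i_0}^*<\sigma-s$.

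If $\Delta\ge0$, then $\sigma-s\in[y_{i_0}^*,H_{i_0}(s)]$. The profile with entry $\sigma-s$ at $i_0$ and entries $y_j^\sigma$ elsewhere then satisfies Lemma 5 with $\zeta=0$. It would equal $y^*$, a contradiction. So $\Delta<0$. With a minimum in place of the maximum, the same argument gives $\Delta>0$ when $\sigma^*>\sigma$.

**4) Returned signs.** If no profile is returned, then $\sigma\ne\sigma^*$ and $|d_{i_0}|>Q\varepsilon$. Thus $d_{i_0}$ has the sign of $\Delta$, which is that of $\sigma^*-\sigma$. This settles the case where all admissible players agree.

Otherwise, some admissible $j\ne i_0$ has $d_j$ of the opposite sign. Put $t=\sigma-s_j(\hat y)$, so that $|e_j(t)-d_j|\le\varepsilon$. By part 1), $t-y_j^\sigma$ has the sign of $-d_j$. Since $e_j$ is $2\kappa$-Lipschitz,
$$|t-y_j^\sigma|\ge\frac{(Q-1)\varepsilon}{2\kappa}>\varepsilon.$$
Hence $\sigma-\sum_l\hat y_l=t-\hat y_j$ also has the sign of $-d_j$, which is the correct sign. $\square$

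Now consider a phase that is not interior. If $N=1$, take $c'=\hat H_i(0)$ for the only player $i$. Otherwise suppose that at most two players have $c_i-\underline y_i\ge2N\delta$; the case of upper endpoints is symmetric.

The **pair search** chooses two players $i,j$ that include all these players. It fixes $y_l=\min I_l$ for every other $l$ and sets $w=\sum_{l\ne i,j}y_l$. The function
$$\psi(t)=H_i\big(w+H_j(w+t)\big)-t\qquad(t\in I_i)$$
is $2\kappa^2$-Lipschitz, nonnegative at the left endpoint and nonpositive at the right one. Replacing $H$ by $\hat H$ gives an approximation $\hat\psi$ with error at most $2\kappa\varepsilon$.

The search stops at any $t$ with $|\hat\psi(t)|\le3\kappa\varepsilon$. Every other evaluation reveals the sign of $\psi(t)$ and is used to shrink an interval bracketing a zero. The search must stop once this interval has length at most $\varepsilon/(2\kappa)$. It then sets $y_i=t$ and $y_j=\hat H_j(w+t)$. The profile is *accepted* if $\max_l|\hat H_l(s_l(y))-y_l|\le Q^3\varepsilon$, in which case it is accurate.

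**Lemma 8.** *The pair search is rejected in at most $36$ phases of the entire run.*

*Proof.* The residuals in coordinates $i$ and $j$ are at most $4\kappa\varepsilon$. Suppose that all fixed players have $y_l^*-\underline y_l\le\varepsilon$. Then $|y_l-y_l^*|\le\varepsilon$ for these players, and Lemma 5 gives
$$\rho(y)\le2\kappa N\|y-y^*\|_\infty\le16\kappa^3N^3\varepsilon.$$
In that case $y$ is accepted.

On rejection, the largest value of $y_l^*-\underline y_l$ among the fixed players therefore exceeds $\delta/Q^5$. It is less than $(2N+1)\delta<Q\delta$, and it is among the three largest such values over all players. Allowing for upper endpoints as well, one of six numbers determined by the game lies in $(\delta/Q^5,Q\delta)$. Each number does so for at most six radii $\delta=RQ^{-t}$, $t=0,1,\dots$. $\square$

**Lemma 9** (joint search). *In any phase, a valid $c'$ can be found in $O(N^2p^2\Lambda)$ rounds.*

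*Proof.* We apply Lemma 2 to $G$ on $\Omega$, with $K=\prod_i\Pi_i$ and $V=\prod_iV_i$. Lemma 4 gives $x^*\in V$ and $B=Q^5$. It remains to bound $W$.

Let $x\in V$, $z\in\Omega$, $u=\|z-x\|$, $\alpha=1/(4\kappa N)$ and $z'=x+\alpha(z-x)$. Put $J(z)=\sum_iJ_i(z_i,s_i(c))$. Since $\operatorname{diam}V_i\le3\omega$,
$$\|G(z')-\nabla J(z')\|\le\kappa\sqrt N\sum_j|\phi_j(z_j')-c_j|\le\frac u4+4\kappa N^{3/2}\omega.$$
Convexity gives $\langle\nabla J(z'),x-z\rangle\le(J(x)-J(z'))/\alpha\le N\omega^2/\alpha$. By strong monotonicity,
$$\begin{aligned}\langle G(z),x-z\rangle&\le\langle G(z'),x-z\rangle-(1-\alpha)u^2\\&\le4\kappa N^2\omega^2+4\kappa N^{3/2}\omega u-\tfrac12u^2\le Q^2\omega^2.\end{aligned}$$
Thus $O(Np\Lambda)$ steps give a point $z$ within $\delta/Q$ of $x^*$. Set $c_i'=\pi_i(\phi_i(z_i))$.

To carry this out, the players first publish their parallelepipeds, using $O(Np^2)$ numbers. All then maintain the same body $K$. In each step they publish either a separating normal from a player with $z_i\notin\Omega_i$, or $\sigma(z)$ followed by $G(z)$. This takes $O(Np+D)=O(Np)$ rounds. $\square$

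### C. Proof of Theorem 1

The preceding lemmas show by induction that every phase starts with $\|c-y^*\|_\infty\le\delta$.

The level search and the pair search both stop after their interval has shrunk by a factor of at most $Q^9$. At each stage, test $m=\lceil D/(p\Lambda)\rceil$ equally spaced interior points. A test uses a constant number of local tasks and of network sums or minima. With the network operations of the $m$ tests batched, a stage takes
$$O(mp\Lambda+D)=O(p\Lambda+D)$$
rounds. It either ends the search or shrinks the interval by the factor $m+1$. Since $m+1\le Q$, there are $O(\Lambda/\ln(m+1))$ stages. For a suitable $C_1$, a phase therefore takes at most $\Lambda T$ rounds, apart from a joint search.

By Lemmas 8 and 9, learning the digraph and all joint searches together take at most $k_1=O(N'^2p^2\Lambda)$ rounds. Step 3 of a phase gives
$$\|x_i-x_i^*\|\le\varepsilon+\kappa N\delta/Q\le\delta.$$
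After $t$ complete phases, each player's error is thus at most $RQ^{1-t}$. After $k$ rounds, $t\ge(k-k_1)/(\Lambda T)-1$. The theorem follows because $k_1+2\Lambda T=O((N'p\Lambda)^2)$. $\square$

**Remark 1.** The bound in [1, Theorem 1] contains a positive constant term, and the messages there include an estimate of the Perron vector. Theorem 1 has no constant term and uses two numbers per message. The price is heavier local arithmetic, since centroids replace projected gradient steps.

## IV. RESILIENT NE SEEKING ALGORITHM

### A. Classification of players

We use the trust sums of [5], but revise the classification only at times fixed in advance. A malicious message can therefore neither trigger nor postpone a restart.

> **Algorithm 2** (resilient NE seeking).
> Start from any feasible strategies. For $n=0,1,\dots$, epoch $n$ consists of rounds $2^n+1,\dots,2^{n+1}$. In this epoch, player $i$ acts as follows.
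>
> 1. Listen to $j$ exactly when $\sum_{t\le2^n}(\tau_{ij,t}-\frac12)\ge0$.
> 2. Run a fresh copy of Algorithm 1 for $2^n$ rounds. If an instruction becomes undefined, halt the copy with an arbitrary output in $\Omega_i$.
> 3. At the end of the epoch, adopt its output and keep it until the next epoch ends.

**Lemma 10.** *Under Assumption 5, the probability that some legitimate player misclassifies a neighbor in epoch $n$ is at most $NN'e^{-2E^22^n}$.*

*Proof.* By Hoeffding's inequality [18], the mean of $m$ independent variables in $[0,1]$ deviates from its expectation by at least $E$ in a given direction with probability at most $e^{-2E^2m}$. Take $m=2^n$ and sum over at most $NN'$ links. $\square$

### B. Convergence analysis

**Theorem 2.** *Suppose that Assumptions 1–5 hold, and let $T,k_0$ be as in Theorem 1. For every behavior of the malicious players, Algorithm 2 has the following properties.*

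1. *For all $k\ge2$,*
$$\mathbb E\|x_k-x^*\|^2\le NR^2\Big(e^{-(k-4k_0)/(2T)}+NN'e^{-E^2k/2}\Big).$$
2. *Almost surely, $\|x_k-x^*\|^2\le NR^2e^{-(k-4k_0)/(2T)}$ for all sufficiently large $k$.*

*Proof.* Choose $n$ with $2^{n+1}\le k<2^{n+2}$. Then $x_k$ is the output of epoch $n$, whose length is $2^n>k/4$.

If the classification in this epoch is correct, the run uses all legitimate links and no malicious message. It inherits no variable from an earlier run. Theorem 1 then gives
$$\|x_k-x^*\|^2\le NR^2e^{-2(k/4-k_0)/T}.$$
Otherwise, feasibility gives $\|x_k-x^*\|^2\le NR^2$. By Lemma 10, this case has probability at most $NN'e^{-E^2k/2}$, which proves 1).

The probabilities in Lemma 10 are summable over $n$. By the Borel–Cantelli lemma, almost surely only finitely many epochs contain a misclassification. This proves 2). $\square$

Knowledge of the game constants can be removed by a selection rule of Lepski's type [19].

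**Corollary 1.** *There is an algorithm that knows none of $\mu,L_2,L_3,R,E$ and converges linearly to $x^*$, in mean square and almost surely, under Assumptions 1–5. It has the same limits per round as Algorithm 2. Its rate depends on the instance.*

*Proof.* In epoch $n$, run copies $g=1,\dots,n$ of Algorithm 1 in succession. Copy $g$ receives $\lfloor2^n/(g(g+1))\rfloor$ rounds and uses
$$(\mu,L_2,L_3,R)=(2^{-g},2^g,2^g,4^g).$$
These values are valid for all $g\ge g_*$, where $g_*$ depends on the game.

Let $r_g$ be the error bound that Theorem 1 would give for copy $g$ with these values. Put $r_g=\infty$ if the copy has not learned the digraph. Let $B_{i,g}$ be the closed ball of radius $r_g$ about its output at player $i$. The player adopts a point of $\Omega_i\cap\bigcap_{h=g}^nB_{i,h}$, for the smallest $g\le n$ that makes this set nonempty.

Suppose that the classification is correct and $n\ge g_*$. Then all balls with $h\ge g_*$ contain $x_i^*$. The adopted point therefore lies in $B_{i,g_*}$, and its error is at most $2r_{g_*}$. This bound decays geometrically in $2^n$, so the proof of Theorem 2 applies. $\square$

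## V. LOWER BOUNDS

Fix integers $p,D\ge1$ and $N'\ge D+1$, and let $0<E\le1/4$. Let $\mathcal C$ be the class of instances satisfying Assumptions 1–5 with $\mu=1/2$, $L_2=L_3=1$ and $R=4$ that have at most $N'$ players, diameter at most $D$ and trust margins at least $E$.

We consider algorithms that are deterministic given their observations and that learn the costs only through one evaluation of $G_i$ per player per round. Their messages may have any size.

**Theorem 3.** *There are an absolute constant $C$ and a constant $c(p,D)>0$ with the following property. For every such algorithm and every $k\ge1$, some instance in $\mathcal C$ and some attack give*
$$\mathbb E\|x_k-x^*\|^2\ge c(p,D)\exp\Big(-\frac{Ck}{p+D/\ln(2D)+E^{-2}}\Big).$$

*Proof.* It suffices to prove the bound with each of the three terms alone in the denominator. In parts 1) and 2), all players are legitimate and all trust observations equal one.

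**1) Dimension.** We adapt the resisting-oracle method of [9] to a single player with $\phi=0$. Put
$$n=\lfloor k/p\rfloor+1,\qquad a=16^{-n},\qquad\gamma=\frac a{4np},\qquad r=\frac a{2p}.$$
For $1\le j\le p$ and $0\le t<n$, signs $\xi_{jt}$ will be chosen below. Define $c_{j0}=0$, $c_{j,t+1}=c_{jt}+\xi_{jt}4^{-t}/2$, and
$$q_{jt}(u)=4^{-t}\big(4^{-t-1}-\xi_{jt}(u_j-c_{jt})\big),\qquad U_{jt}(u)=4^{-t}\big(4^{-t-1}+|u_j-c_{jt}|\big).$$
Then $q_{jt}\le U_{jt}$ and $U_{j,t+1}\le U_{jt}$. Moreover, $U_{jt}$ depends only on the earlier signs of coordinate $j$.

The signs are fixed one at a time, and the $m$-th fixed piece is $q_{jt}-m\gamma$. Let $h$ be the maximum of all $np$ pieces. Let $\tilde h$ be its convolution with a smooth probability density supported in the ball of radius $\gamma/4$. The cost is
$$f(x)=r\tilde h(x/r)+\tfrac12\|x\|^2\qquad\text{on }[-r,r]^p.$$
It is continuously differentiable, 1-strongly convex and 2-Lipschitz there, so the instance belongs to $\mathcal C$.

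At the $m$-th query $x=ru$, consider the first unfixed piece of each unfinished coordinate. Select the one with the largest $U_{jt}(u)$, and choose its sign so that $q_{jt}(u)=U_{jt}(u)$. Every piece fixed later is smaller at $u$ by at least $\gamma$. All pieces are 1-Lipschitz, so later pieces do not affect $\tilde h$ near $u$. The query can thus be answered consistently.

Treat the output $x_k$ as query number $k+1\le np$, and fix the remaining signs arbitrarily. Then $h(x_k/r)\ge-np\gamma=-a/4$. The point $u^\circ=(c_{jn})_j$ lies in $[-1,1]^p$ and satisfies $\xi_{jt}(u_j^\circ-c_{jt})\ge4^{-t}/3$. Hence $h(u^\circ)\le-a$, and
$$f(x_k)-f(x^*)\ge f(x_k)-f(ru^\circ)\ge\frac{ra}2-\frac{pr^2}2=\frac{ra}4.$$
Therefore $\|x_k-x^*\|\ge a^2/(16p)$, as required.

**2) Diameter.** On a directed cycle of $D+1$ players, choose players 1 and 2 so that the distance from 1 to 2 is $D$. The others have the single strategy zero and contribute zero. The two active players choose in $[-1,1]$, viewed as a segment of $\mathbb R^p$, and contribute their strategies. Their costs are
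$$f_1=\tfrac12x_1^2-x_1a(\sigma-x_1),\qquad f_2=\tfrac12x_2^2-x_2b(\sigma-x_2).$$
Here $a,b$ are continuously differentiable, $\frac12$-Lipschitz, and equal to $z/4$ outside $(-1,1)$. These instances belong to $\mathcal C$. A query reveals one value of $a$ or $b$.

We maintain a point $(u,v)$ and a radius $\delta$ such that
$$a(z)=u+\frac{z-v}4\quad(|z-v|<\delta),\qquad b(z)=v+\frac{z-u}4\quad(|z-u|<\delta).$$
Both windows lie in $(-1,1)$, and neither function has been queried in its window. The current NE is $(u,v)$. Initially $a(z)=b(z)=z/4$, $u=v=0$ and $\delta=1$.

The NE can be moved to $(u',b(u'))$ for any $|u'-u|\le\delta/16$. To do so, add
$$\big(u'-a(b(u'))\big)\,\chi\big((z-v)/\delta\big)$$
to $a(z)$, where $\chi$ is smooth, equals one on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and has $|\chi'|\le4$. The coefficient has modulus at most $\delta/16$. The change thus preserves all earlier answers and the Lipschitz bound.

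Consider the next $D$ rounds. Player 2's queries in this block cannot depend on player 1's answers in the block, so answer them first, using the current $b$. Split $[u-\delta/16,u+\delta/16]$ into $D+1$ equal parts. The interior of one part contains no query. Move the NE by taking $u'$ to be its midpoint. The invariant now holds with radius $\delta/(16(D+1))$. Next answer player 1's queries using the new $a$, and repeat the construction with the roles exchanged.

After $\lceil k/D\rceil$ blocks, the radius is $\delta=(16(D+1))^{-2\lceil k/D\rceil}$. The two final moves $u'=u\pm\delta/16$ are consistent with all answers. For one of them, the error is at least $\delta/16$.

**3) Trust.** Take two players linked in both directions. Player 1 chooses in $[-1,1]$, contributes $x_1$, and has cost $\frac12x_1^2-\frac12x_1(\sigma-x_1)$. Player 2 has one strategy, zero cost and contribution one. Then $x_1^*=1/2$ if player 2 is legitimate, and $x_1^*=0$ otherwise.

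Let a malicious player 2 imitate a legitimate one. Let player 1's observations be Bernoulli with mean $\frac12+E$ or $\frac12-E$, respectively. The laws of the first $k$ observations have relative entropy
$$\mathrm{KL}=2kE\ln\frac{1+2E}{1-2E}\le9E^2k.$$
The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [20, Chapter 2]. Apply this to the test $x_{1,k}\ge1/4$. In one of the two cases, the mean-square error is at least $e^{-9E^2k}/64$. $\square$

**Remark 2.** The bound of Theorem 2 is uniform over $\mathcal C$, with time constant $O(T+E^{-2})$ and $\Lambda=O(\ln(2pN'))$. Since $T=O(p\Lambda+D)$, it is within a factor $O(\ln(2pN'))$ of Theorem 3. If $D\ge(p\Lambda)^2$, then $T=O(D/\ln D)$, and the optimal time constant has order exactly $D/\ln D+E^{-2}$.

## VI. CONCLUSION

The assumptions of [1, Theorem 3] suffice for exact linear convergence against arbitrary malicious messages, with one gradient evaluation per player per round. When bounds on the game constants are known, the worst-case time constant is within one logarithmic factor of the best achievable by deterministic algorithms. These results count rounds and gradient evaluations in exact arithmetic, and make no claim about local running time. Removing the logarithmic factor and treating vector aggregates are left open.
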